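# The Price of Sample Weighting in Active Learning for Approximately Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is only approximately correct, most active learning methods choose input points, attach one weight to each point, and solve a least-squares problem. Much work has gone into finding the best points and weights. We determine how much is lost by using a method of this form at all. For a model with $b$ basis functions, we compare the worst-case generalization error of the best weighted least-squares method with the minimax error for the *same model*, taken over all sequential designs and all estimators. We prove that the largest possible ratio is $\Theta(\sqrt b)$. The lower bound covers every batch design and every choice of weights, including weights fitted to the realized input points. We then show how to remove the loss. If the model is split into $k$ orthogonal subspaces, each estimated with its own weights, the largest ratio is $\Theta(b^{1/(2k)})$ for every fixed $k$. Moreover, $\Theta(\log b)$ weightings are necessary and sufficient for being minimax optimal, up to an absolute constant, in every model. The results hold for finite samples and require only square integrability of the basis functions and the target.

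**Keywords:** Active Learning, Misspecification of Models, Weighted Least-Squares Learning, Minimax Generalization Error, Covariate Shift.

## 1. Introduction

In active learning, the learner decides where a target function is observed. If a linear model contains the target, the classical theory of experimental design tells us where to observe it, and ordinary least-squares (OLS) is the natural estimator (Fedorov, 1972). If the model is slightly wrong, the same design can have a large bias (Box and Draper, 1959). Huber (1975) therefore asked for the design with the smallest worst-case error over all targets within a given $L^2$ distance of the model.

Later work improved the estimator by weighting the examples. Importance weights remove the asymptotic bias caused by the difference between the training and test input distributions (Shimodaira, 2000; Wiens, 2000). The ALICE method of Sugiyama (2006) uses these weights and also takes the realized input points into account. In the experiments of that paper, OLS is the best method for an exactly correct model, whereas importance weighting is far better under a modest model error. This suggests that the best method for an approximately correct model is a weighted least-squares (WLS) method lying between the two, combined with a suitable design.

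We show that this is false in general, find the exact order of the loss, and give a method that avoids it.

**Price of a Single Weighting:** For every model with $b$ basis functions, some batch WLS method has a worst-case error within a factor $O(\sqrt b)$ of the best achievable by any method. There are models in which every batch WLS method loses a factor $\Omega(\sqrt b)$. The lower bound allows the points and the weights to be drawn from an arbitrary joint distribution, so conditioning on the input points does not help.

The cause is that variance and worst-case bias accumulate differently. Variance is a sum over all directions of the model. The worst-case bias is a maximum over directions, because the model error can be concentrated on any one of them. It can thus be right to protect a few directions at a high cost in variance while leaving the others unprotected. A single list of weights cannot always do both.

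**Direction-Dependent Weighting:** We propose to fit the same data $k$ times with different weights and to take each coefficient, in a suitable orthonormal basis, from one of the fits. The price then falls to order $b^{1/(2k)}$, and this exponent is optimal for every $k$. With about $\log b$ fits, the method is within an absolute constant of every sequential and nonlinear competitor. With $o(\log b)$ fits, no method of this form has that property.

**Scope of the Results:** Our criterion is the full generalization error, including the model error, as in the robust design literature. The test input density is known, and the design is tuned to the ratio between the allowed model error and the noise level. The models used for the lower bounds are constructed for that purpose, and we have not optimized the numerical constants.

**Organization:** Section 2 states the main theorem and derives the proposed method. Section 3 compares it with earlier work. Section 4 presents the models that give the lower bounds, and Section 5 concludes. Proofs are given in the appendices.

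## 2. Derivation of a Method with Several Weightings

In this section, we define the price of weighting and construct a method that attains it.

### 2.1 Problem Formulation

Let $q$ be a known probability density on a domain $\mathcal D\subset\mathbb R^d$. We write $dq$ for $q(x)dx$. The symbol $\|\cdot\|$ denotes the $L^2(q)$ norm of a function or the operator norm of a matrix, and $|\cdot|$ denotes the Euclidean norm.

The *model* is the span of $b$ linearly independent functions in $L^2(q)$. We choose an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_b)^\top$. Every square-integrable target can be written as

$$f=\alpha^{*\top}\varphi+r,\qquad \alpha^*=\int f\varphi\,dq,\qquad \int r\varphi\,dq=0 .$$

For $\delta>0$, let $\mathcal F_\delta$ be the set of targets with $\|r\|\le\delta$.

A *method* chooses $x_1,\dots,x_n\in\mathcal D$ and observes $y_i=f(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. Each $x_i$ may depend on earlier observations and on internal randomness. The method may know $\sigma$ and $\delta$, and it may return any $\widehat f\in L^2(q)$. The generalization error and its minimax value are

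$$G=\|\widehat f-f\|^2,\qquad R^*=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_\delta}\mathbb E\,G .$$

Our $G$ is called $G'$ in Sugiyama (2006). Note that $R^*$ depends on the particular model and on $q$, $n$, $\sigma$ and $\delta$.

### 2.2 Weighted Least-Squares Methods and Their Price

A *$k$-fit method* chooses the following objects before seeing any output value, possibly at random and with arbitrary dependence among them:

- input points $x_1,\dots,x_n$;
- $k$ lists of weights $\omega_{l,i}\ge0$ such that each $\sum_i\omega_{l,i}\varphi(x_i)\varphi(x_i)^\top$ is invertible;
- orthogonal projections $P_1,\dots,P_k$ of $\mathbb R^b$, possibly zero, with $\sum_lP_l=I$.

It returns $\widehat f=\widehat\alpha^\top\varphi$, where

$$\widehat\alpha=\sum_{l=1}^kP_l\widehat\alpha_l,\qquad 
\widehat\alpha_l=\operatorname*{argmin}_\alpha\sum_{i=1}^n\omega_{l,i}\big(\alpha^\top\varphi(x_i)-y_i\big)^2. \tag{1}$$

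The $1$-fit methods are the batch WLS methods. Let $R_k$ be the infimum of $\sup_{f\in\mathcal F_\delta}\mathbb E\,G$ over $k$-fit methods, and put

$$n_0(k,b)=16\,kb\,\max\{k,\log(2kb)\}.$$

We define $\operatorname{Price}_k(b)$ as the supremum of $R_k/R^*$ over all $q$, all models of dimension at most $b$, all $\sigma,\delta>0$, and all $n\ge n_0(k,b)$. Our main result is the following.

**Theorem 1** *For all positive integers $b$ and $k$,*

$$10^{-4}\max\big\{k^{-2}\,b^{1/(2k)},\ b^{1/(4k)}\big\}\ \le\ \operatorname{Price}_k(b)\ \le\ 305\,b^{1/(2k)} .$$

*In particular, $\operatorname{Price}_1(b)=\Theta(\sqrt b)$, and $\operatorname{Price}_k(b)=\Theta(b^{1/(2k)})$ for each fixed $k$. If $k$ depends on $b$, the price stays bounded as $b\to\infty$ if and only if $k=\Omega(\log b)$.*

The rest of this section establishes the upper bound. The lower bound is established in Section 4.

### 2.3 A Lower Bound for All Methods

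For a square-integrable $\psi:\mathcal D\to\mathbb R^b$, let $\Gamma(\psi)=\int\psi\psi^\top dq$. We call $\psi$ *admissible* if

$$\int\psi\varphi^\top dq=I .$$

This means that $\int\psi f\,dq=\alpha^*$ whenever $f$ belongs to the model. An admissible $\psi$ satisfies $\Gamma(\psi)=I+\Gamma(\psi-\varphi)$. Define

$$\Phi(\psi)=\frac{\sigma^2}{n}\Big(\int|\psi|\,dq\Big)^2+\delta^2\|\Gamma(\psi)\| . \tag{2}$$

The first term is the smallest noise variance with which $\int\psi f\,dq$ can be estimated by importance sampling. The second is the model error plus the worst-case squared bias. The function $\Phi$ is convex, and admissibility is a linear constraint.

**Lemma 1** *For every model and all $n$, $\sigma$ and $\delta$,*

$$\inf_{\psi\text{ admissible}}\Phi(\psi)\le(1+\pi^2)R^* .$$

The proof combines duality in the manner of Elfving (1952) with the van Trees inequality (Gill and Levit, 1995). By this lemma, it is enough to imitate an arbitrary admissible $\psi$ with $k$ least-squares fits.

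### 2.4 Assigning Weights to Directions

Fix an admissible $\psi$ and put

$$\rho=\frac{|\psi|}{\int|\psi|\,dq},\qquad V=\int_{\rho>0}\frac{\psi\psi^\top}{\rho}\,dq,\qquad A=\operatorname{tr}V,\qquad B=\|\Gamma(\psi)\| .$$

Then $\Phi(\psi)=\sigma^2A/n+\delta^2B$ and $B\ge1$. Let $Y=\max\{2,b^{1/(2k)}\}$. For $l=1,\dots,k$, define

$$t_l=\frac{A\,Y^{2l-1}}{bB},\qquad w_l=\frac{\rho}{1+t_l\rho},\qquad M_l=\int\varphi\varphi^\top w_l\,dq . \tag{3}$$

The matrices $M_l$ are invertible (see Appendix B). For inputs drawn from the density $p_0=\rho q$, the function $w_l$ corresponds to the sample weight $q/(q+t_lp_0)$. Up to scale, this is the *relative importance* of Yamada et al. (2013). It gives OLS as $t_l\to0$ and importance weighting as $t_l\to\infty$.

Directions in which $V$ is large should be assigned a large $t_l$. Grouping the eigenvectors of $V$ in this way controls the bias of each fit separately. However, one residual $r$ could then be unfavorable for all $k$ fits at once. We prevent this by enlarging the groups, in a way similar to block Lanczos tridiagonalization. Put

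$$C_{l,j}=M_l^{-1}\Big(\int\varphi\varphi^\top w_lw_j\,dq\Big)M_j^{-1}.$$

For $2\le l\le k$, let $N_l$ be the span of the eigenvectors of $V$ with eigenvalues in $(Bt_l/Y,\ YBt_l]$. Starting from $F_{k+1}=\{0\}$, define for $l=k,k-1,\dots,2$

$$F_l=F_{l+1}+N_l+\sum_{j=l+1}^{k}\operatorname{range}(C_{l-1,j}P_j), \tag{4}$$

and finally set $F_1=\mathbb R^b$. At each step, $P_l$ is the orthogonal projection onto $F_l\cap F_{l+1}^\perp$.

**Lemma 2** *These projections sum to $I$. For every $l$ and every $r\in L^2(q)$,*

$$\sum_{l}\operatorname{tr}(P_lM_l^{-1})\le(1+3Y)A, \tag{5}$$

$$\|P_lM_l^{-1}P_l\|\le(1+Y)Bt_l, \tag{6}$$

$$\sum_{l}\Big|P_lM_l^{-1}\int\varphi\, r\,w_l\,dq\Big|^2\le2(1+Y)B\|r\|^2 . \tag{7}$$

Eq.(5) controls the variance and Eq.(7) controls the bias. Neither contains a factor $k$, which is what allows a constant price with $O(\log b)$ fits.

### 2.5 Active Learning with Direction-Dependent Weights

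We draw the inputs from the density $p=hq$, where

$$h=\frac\rho2+\frac1{2kb}\sum_{l=1}^kw_l\,\varphi^\top M_l^{-1}\varphi . \tag{8}$$

The second term stabilizes the empirical Gram matrices, following Cohen and Migliorati (2017). As in ALICE and in Haberstich et al. (2022), we inspect the realized inputs before requesting any output. Figure 1 gives the procedure.

> **Input:** An admissible $\psi$ and the number of fits $k$
>
> Compute $w_l$, $M_l$, $P_l$ and $h$ by Eqs.(3), (4) and (8).
> **Repeat**
>   Draw $x_1,\dots,x_n$ independently from $p=hq$.
>   Put $\omega_{l,i}=w_l(x_i)/h(x_i)$ and $\widehat M_l=\frac1n\sum_i\omega_{l,i}\varphi(x_i)\varphi(x_i)^\top$.
> **Until** $\widehat M_l\succeq M_l/2$ for all $l$.
> Observe $y_1,\dots,y_n$ and compute $\widehat\alpha$ by Eq.(1).
>
> **Output:** $\widehat\alpha$

Figure 1: Active learning with $k$ weightings.

**Theorem 2** *Let $n\ge n_0(k,b)$. Each draw in Figure 1 is accepted with probability at least $1/2$, and*

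$$\sup_{f\in\mathcal F_\delta}\mathbb E\,G\le14\,Y\,\Phi(\psi).$$

*Consequently, $R_k\le305\,b^{1/(2k)}R^*$.*

The last statement follows from Lemma 1, since $Y\le2b^{1/(2k)}$ and $28(1+\pi^2)<305$. Both $n_0(k,b)$ and $b^{1/(2k)}$ increase with $b$, so the upper bound in Theorem 1 follows.

## 3. Relation to Existing Methods

In this section, we place earlier methods within the framework of Section 2.

### 3.1 Minimax Designs for OLS and WLS

Huber (1975) and Wiens (1992) optimize the design for OLS. Waite and Woods (2022) develop randomized designs for this purpose, and Wiens (2025) describes the resulting trade-off between variance and maximum bias. Wiens (2000) optimizes the weights together with the design. In the large-sample limit, these formulations restrict $\psi$ to the form $M^{-1}\varphi w$, with one scalar function $w\ge0$ and $M=\int\varphi\varphi^\top w\,dq$.

**Comparison with Theorem 1:** Even an exact solution of these design problems can be worse than $R^*$ by a factor of order $\sqrt b$. Conversely, Theorem 2 shows that optimizing both the weights and the design never loses more than this order. To our knowledge, neither statement was known.

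### 3.2 Active Learning with Importance Weights

Importance weighting corresponds to $\psi=\varphi$. Its smallest asymptotic noise variance is $\sigma^2(\int|\varphi|\,dq)^2/n$ (Wiens, 2000). ALICE selects among realized input sets using a criterion that is asymptotically equivalent to Wiens's (Sugiyama, 2006). Nie et al. (2018) and Azriel (2023) find the asymptotically minimax density for these weights. Finite-sample guarantees for importance-weighted fits are given by Cohen and Migliorati (2017), Chen and Price (2019), Dereziński et al. (2019), and Dolbeault and Chkifa (2024). The best of these give an error of order $\delta^2+\sigma^2b/n$ once $n$ is a constant multiple of $b$.

**Comparison with Theorem 1:** The order $\delta^2+\sigma^2b/n$ is optimal for the hardest model of dimension $b$, whereas we compare methods within each model. With $k$ of order $\log b$ and $n\ge n_0(k,b)$, Theorem 2 recovers this order, because $\Phi(\varphi)\le\delta^2+\sigma^2b/n$. It can also be better by an arbitrarily large factor, as Section 4 shows. ALICE and the dependent sampling schemes above use only the inputs when choosing points and weights, so our lower bound applies to their least-squares fits. The two-stage method of Kanamori and Shimodaira (2003) uses outputs to choose its design and is not a $1$-fit method.

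### 3.3 Estimators Other Than Least-Squares

General linear estimators for inexact models go back at least to Karson et al. (1969) and Marcus and Sacks (1977). For a given design, linear estimators are known to be nearly minimax in broad settings (Donoho, 1994; Juditsky and Nemirovski, 2018). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) derive optimal estimators of a scalar parameter under local misspecification, and their solutions depend on the parameter of interest.

Dimension-dependent failures of least-squares are known for other problems. Vaškevičius and Zhivotovskiy (2023) treat norm-constrained least-squares with passive sampling. Maran and Szepesvári (2026) treat the uniform norm under a given input distribution.

**Comparison with Theorem 1:** These results do not bound what is lost when both the design and the weights are optimized. Theorem 1 determines that loss, and also the number of weightings needed to remove it.

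## 4. Hierarchical Examples

In this section, we construct models that need a prescribed number of weightings.

**Setting:** Fix integers $K\ge2$ and $m\ge16$. Put $b=m^{K-1}$, and choose any $s\ge4b$. In this section and in Appendices D and E, $Y$ denotes $\sqrt m$.

For $l=0,\dots,K-1$, let $S_l$ be the projection of $\mathbb R^b$ that averages the coordinates over consecutive blocks of length $m^l$. With $S_K=0$, define

$$\Pi_l=S_l-S_{l+1},\qquad U=\sum_{l=0}^{K-1}Y^l\,\Pi_l .$$

The $\Pi_l$ are mutually orthogonal projections that sum to $I$. If $d_l$ is the rank of $\Pi_l$, then

$$(\Pi_l)_{jj}=d_l/b,\qquad \tfrac{15}{16}\,bY^{-2l}\le d_l\le bY^{-2l}. \tag{9}$$

Put

$$a_l=KbsY^{-l/2},\qquad \gamma_l=Y^{l-K},\qquad \gamma=\sum_l\gamma_l\le\tfrac13 .$$

Let $q$ be uniform on $\mathcal D=[0,1]$. The model consists of the functions $z^\top\chi(x)$ with $z\in\mathbb R^b$, where $\chi$ is defined as follows.

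- *Layer* $l$ consists of $b$ intervals, called *cells*, each of length $\gamma_l/a_l^2$. On its $j$-th cell, $\chi=a_le_j$, where $e_j$ is the $j$-th coordinate vector. All $Kb$ cells are disjoint. Their total length is at most $1/(Ks^2)$.
- The remaining *background* has length $\lambda\ge1/2$ and is split into $b$ equal parts. On the $j$-th part, $\chi=\sqrt{b/\lambda}\,(U-\gamma I)^{1/2}e_j$.

Then $\int\chi\chi^\top dq=U$, so $\varphi=U^{-1/2}\chi$ and $\alpha=U^{1/2}z$. Since $U_{jj}\le4/3$, we have $|\chi|^2\le3b$ on the background. Finally, let

$$\delta^2=Y^{-K},\qquad\sigma^2=ns^2 .$$

Thus $n\delta^2/\sigma^2$ does not depend on $n$, which is the usual scaling in robust design.

Every layer measures all coordinates of $z$. Lower layers are less affected by noise, and higher layers are less affected by model error. For $K=2$, the contrasts between coordinates should be read from layer 0 and their mean from layer 1. A single fit to the cells gives each coordinate some share $t$ of layer 1, and this share applies to the contrasts and the mean alike. The variance is then at least of order $t^2\sqrt b$, and the squared bias is of order $(1-t)^2\sqrt b$.

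**Obtained Generalization Error:** The next theorem extends this argument to all designs, all weights and all $k$.

**Theorem 3** *In this setting, for every $n\ge Kb$ and every $k<K$,*

$$R^*\le R_K\le4,\qquad R_k\ge\frac{(1-k/K)^2\sqrt m}{1600}\,R^* .$$

This gives the lower bound in Theorem 1. Take $m=\lfloor b^{1/(K-1)}\rfloor$, so that the model has dimension at most $b$ and $m\ge b^{1/(K-1)}/2$. The choice $K=k+1$ gives the first term of the maximum, and $K=2k$ gives the second. If $m<16$, the term in question, multiplied by $10^{-4}$, is below one, and there is nothing to prove.

Importance weighting fares particularly badly here. The background alone gives $(\int|\varphi|\,dq)^2\ge b/3$. Its optimal asymptotic variance is therefore at least $s^2b/3$, where $s$ is arbitrarily large, although $R^*\le4$.

**Tuning the Weights with the Outputs:** Under covariate shift, weights are often selected from a list of candidates by cross-validation (Sugiyama et al., 2007). The next result shows that this does not repair a single fit when the training inputs lie in the cells. The method that proves $R_K\le4$ uses only such inputs.

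**Theorem 4** *Let $K=2$ and $b\ge729$. There is one target $f\in\mathcal F_\delta$ such that, for all fixed input points in the cells and all fixed nonnegative weights giving a unique WLS fit,*

$$\Pr\big(G\le\sqrt b/20000\big)\le e^{-\sqrt b/32}.$$

By the union bound, all members of a list of $e^{\sqrt b/64}$ weightings fail simultaneously with probability at least $1-e^{-\sqrt b/64}$. Even a selection rule that knows $f$ then has no good candidate to choose.

## 5. Conclusions

We determined the cost of relying on sample weights in approximately linear regression. One weighting can lose a factor of order $\sqrt b$ against the minimax error of the model at hand, and the best one never loses more. With $k$ weightings the exponent is $1/(2k)$, and logarithmically many are needed and suffice for a constant factor. A batch design with explicit relative importance weights attains these bounds.

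Some questions remain. Our upper bound concerns the full generalization error and does not give a ratio after the model error is subtracted. For $k\ge2$, the lower bound uses the orthogonal recombination in Eq.(1) and does not cover arbitrary processing of the fits. It would also be useful to know which commonly used basis functions have a price that grows with $b$.

## Appendix A. Proof of Lemma 1

Write $\inf\Phi=\delta^2+\Phi_0$. We show that $R^*\ge\delta^2$ and $R^*\ge\Phi_0/\pi^2$.

**First bound.** Partition $\mathcal D$ into $N$ sets of probability $1/N$. When a given method is run on $f=0$, one of these sets, say $E$, is visited with probability at most $n/N$. Consider the targets $f_\pm=\pm\delta\sqrt N\,1_E\in\mathcal F_\delta$, with the same noise and internal randomness. If the run on $f=0$ avoids $E$, all three runs coincide. Since $\frac12(\|\widehat f-f_+\|^2+\|\widehat f-f_-\|^2)\ge\delta^2$, the worst-case error is at least $(1-n/N)\delta^2$. Let $N\to\infty$.

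**Duality.** We may assume $\Phi_0>0$. Put $v=\sigma^2/n$ and $\langle u,u'\rangle=\int u^\top u'\,dq$. Let $\mathcal H$ be the space of $\mathbb R^b$-valued square-integrable functions whose components are orthogonal to the model, and let $u^\perp$ be the projection of $u$ onto $\mathcal H$. Give $\mathcal H$ the operator norm $\|\Gamma(u)\|^{1/2}$. Its dual norm is the nuclear norm $\|u\|_*=\operatorname{tr}\Gamma(u)^{1/2}$.

The admissible functions are $\varphi+u$ with $u\in\mathcal H$. Hence $\sqrt{\Phi_0}$ is the distance from the origin to the affine set

$$\{(\sqrt v(\varphi+u),\ \delta u):u\in\mathcal H\}$$

in the $\ell^2$-sum of $L^1(q;\mathbb R^b)$ and $\mathcal H$. By the Hahn–Banach theorem, a functional of norm one equals $\sqrt{\Phi_0}$ on this set. So there are $c_1,c_2\ge0$ with $c_1^2+c_2^2\le1$, a function $\tau$ with $|\tau(x)|\le1$ for all $x$, and $\zeta\in\mathcal H$ with $\|\zeta\|_*\le1$, such that

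$$c_1\sqrt v\,\langle\tau,\varphi+u\rangle+c_2\delta\langle\zeta,u\rangle=\sqrt{\Phi_0}\qquad\text{for all }u\in\mathcal H .$$

Thus $c_1\sqrt v\langle\tau,\varphi\rangle=\sqrt{\Phi_0}$ and $c_1\sqrt v\,\tau^\perp=-c_2\delta\zeta$. In particular $c_1>0$, and

$$\frac{\langle\tau,\varphi\rangle^2}{1/v+\|\tau^\perp\|_*^2/\delta^2}\ge\frac{\Phi_0}{c_1^2+c_2^2}\ge\Phi_0 . \tag{10}$$

**A prior on $\mathcal F_\delta$.** Rotate $\tau$ and $\varphi$ by the same orthogonal matrix so that $\Gamma(\tau^\perp)=\operatorname{diag}(\nu_1^2,\dots,\nu_b^2)$ with $\nu_j\ge0$. For $\epsilon>0$, put

$$N_\epsilon=\sum_j(\nu_j+\epsilon),\qquad h_j^2=\frac{\delta^2}{N_\epsilon(\nu_j+\epsilon)} .$$

Draw the $\theta_j$ independently with densities $h_j^{-1}\cos^2(\pi\theta_j/2h_j)$ on $[-h_j,h_j]$, and let $f=\theta^\top\tau$. Its residual satisfies $\|r\|^2=\sum_j\theta_j^2\nu_j^2\le\delta^2$. Its coefficient vector $\alpha^*(\theta)$ is linear in $\theta$, with divergence $\langle\tau,\varphi\rangle$.

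Consider a method with finite worst-case error, and put $\widehat\alpha=\int\widehat f\varphi\,dq$. Then $G\ge|\widehat\alpha-\alpha^*(\theta)|^2$. Given the internal randomness, each $x_i$ is a function of earlier outputs. The gradient in $\theta$ of the joint log-density of $(\theta,y)$ is therefore

$$S=S_0+\sigma^{-2}\sum_i\tau(x_i)\varepsilon_i ,$$

where $S_0$ is the score of the prior. Given $\theta$, the sum is a martingale. Hence

$$\mathbb E|S|^2\le\sum_j\frac{\pi^2}{h_j^2}+\frac n{\sigma^2}=\frac{\pi^2N_\epsilon^2}{\delta^2}+\frac1v .$$

The prior density vanishes on the boundary of its support, so integration by parts gives $\mathbb E[(\widehat\alpha-\alpha^*(\theta))^\top S]=\langle\tau,\varphi\rangle$. By the Cauchy–Schwarz inequality,

$$\sup_{f\in\mathcal F_\delta}\mathbb E\,G\ge\frac{\langle\tau,\varphi\rangle^2}{1/v+\pi^2N_\epsilon^2/\delta^2}.$$

As $\epsilon\to0$, $N_\epsilon\to\|\tau^\perp\|_*$, and Eq.(10) gives $R^*\ge\Phi_0/\pi^2$. ■

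## Appendix B. Proof of Lemma 2

The function $\psi$ vanishes where $\rho=0$, and $1/w_l=1/\rho+t_l$ elsewhere. For $\xi,y\in\mathbb R^b$, admissibility and the Cauchy–Schwarz inequality give

$$(\xi^\top y)^2=\Big(\int(\xi^\top\psi)(\varphi^\top y)\,dq\Big)^2\le\xi^\top\big(V+t_l\Gamma(\psi)\big)\xi\ \cdot\ y^\top M_ly .$$

Taking $y=\xi$ shows that $M_l$ is invertible. Taking $y=M_l^{-1}\xi$ then gives

$$M_l^{-1}\preceq V+Bt_lI . \tag{11}$$

The spaces $F_l$ are nested, so $\sum_lP_l=I$. The eigenvalue intervals defining the $N_l$ are consecutive, and $\|V\|\le A\le YBt_k$. Hence $F_{l+1}$ contains every eigenvector of $V$ whose eigenvalue exceeds $YBt_l$. It follows that $\|P_lVP_l\|\le YBt_l$. Together with Eq.(11), this proves Eq.(6).

The ranks of $P_{l+1},\dots,P_k$ add up to $\dim F_{l+1}$. So Eq.(4) gives $\dim F_l\le\dim N_l+2\dim F_{l+1}$, and therefore

$$\dim F_l\le\sum_{j\ge l}2^{j-l}\dim N_j\qquad(l\ge2).$$

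For $l\le j$ we have $t_l\le4^{l-j}t_j$. Also, each eigenvalue of $V$ on $N_j$ exceeds $Bt_j/Y$. Thus

$$\sum_{l\ge2}Bt_l\dim F_l\le2\sum_{j\ge2}Bt_j\dim N_j\le2YA .$$

Since $Bt_1b=YA$, we obtain $\sum_lBt_l\operatorname{rank}P_l\le3YA$. With Eq.(11), this proves Eq.(5).

Define $Z_l:L^2(q)\to\mathbb R^b$ by $Z_lr=P_lM_l^{-1}\int\varphi\,r\,w_l\,dq$. Then $Z_lZ_j^*=P_lC_{l,j}P_j$. Since $w_l\le1/t_l$, we have $C_{l,l}\preceq M_l^{-1}/t_l$. By Eq.(6), $\|Z_l\|^2\le(1+Y)B$.

If $j\ge l+2$, Eq.(4) puts the range of $C_{l,j}P_j$ inside $F_{l+1}$, on which $P_l$ vanishes. Hence $Z_lZ_j^*=0$. The ranges of the $Z_l^*$ with even $l$ are therefore mutually orthogonal, and

$$\sum_{l\text{ even}}|Z_lr|^2\le(1+Y)B\|r\|^2 .$$

The same holds for odd $l$, which proves Eq.(7). ■

## Appendix C. Proof of Theorem 2

Since $\int w_l\varphi^\top M_l^{-1}\varphi\,dq=b$, the function $hq$ is a probability density. By Eq.(8),

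$$\omega_{l,i}\le2,\qquad \omega_{l,i}\,\varphi(x_i)^\top M_l^{-1}\varphi(x_i)\le2kb . \tag{12}$$

**Acceptance.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $b\times b$ matrices have norms at most $L$ and their expectations sum to $I$, then their sum has an eigenvalue below $1/2$ with probability at most $be^{-1/(8L)}$.

Apply this to $M_l^{-1/2}\widehat M_lM_l^{-1/2}$ with $L=2kb/n$. A draw is rejected with probability at most $kb\,e^{-n/(16kb)}\le1/2$. Conditioning on acceptance thus at most doubles the expectation of a nonnegative function of the inputs.

**Variance.** For accepted inputs, the noise covariance of $\widehat\alpha_l$ is

$$\frac{\sigma^2}{n^2}\widehat M_l^{-1}\Big(\sum_i\omega_{l,i}^2\varphi(x_i)\varphi(x_i)^\top\Big)\widehat M_l^{-1}\preceq\frac{2\sigma^2}n\widehat M_l^{-1}\preceq\frac{4\sigma^2}nM_l^{-1}.$$

The $P_l$ have orthogonal ranges. By Eq.(5) and $Y\ge2$, the total noise variance of $\widehat\alpha$ is at most $4(1+3Y)\sigma^2A/n\le14Y\sigma^2A/n$.

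**Bias.** Put $\beta_l=M_l^{-1}\int\varphi\,r\,w_l\,dq$ and $r_l=r-\beta_l^\top\varphi$. Then

$$\int\varphi\,r_lw_l\,dq=0,\qquad\int r_l^2w_l\,dq\le\int r^2w_l\,dq\le\delta^2/t_l .$$

Given the inputs, the mean of $\widehat\alpha_l-\alpha^*$ is $\beta_l+\widehat M_l^{-1}\xi_l$, where

$$\xi_l=\frac1n\sum_i\omega_{l,i}\varphi(x_i)r_l(x_i).$$

Before conditioning, the summands are independent and centered. Eq.(12) then gives $\mathbb E\,\xi_l^\top M_l^{-1}\xi_l\le2kb\delta^2/(nt_l)$. For accepted inputs, Eq.(6) gives

$$|P_l\widehat M_l^{-1}\xi_l|^2\le\|P_l\widehat M_l^{-1}P_l\|\ \xi_l^\top\widehat M_l^{-1}\xi_l\le4(1+Y)Bt_l\ \xi_l^\top M_l^{-1}\xi_l .$$

After conditioning on acceptance, we therefore have

$$\mathbb E\sum_l|P_l\widehat M_l^{-1}\xi_l|^2\le\frac{16k^2b}{n}(1+Y)B\delta^2\le(1+Y)B\delta^2 .$$

By Eq.(7), $\sum_l|P_l\beta_l|^2\le2(1+Y)B\delta^2$. So the expected squared conditional bias is at most $6(1+Y)B\delta^2$. Adding the model error $\|r\|^2\le B\delta^2$ and the variance yields

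$$\mathbb E\,G\le14Y\sigma^2A/n+(7+6Y)B\delta^2\le14Y\Phi(\psi).\qquad■$$

## Appendix D. Proof of Theorem 3

**A method with $K$ fits.** Draw $N=\lfloor n/(Kb)\rfloor\ge n/(2Kb)$ uniform points in each cell, and give any remaining points weight zero. Let $\widehat z^{(l)}_j$ be the mean output in the $j$-th cell of layer $l$, divided by $a_l$. Then $\widehat z^{(l)}$ is the WLS fit with weight one on layer $l$ and zero elsewhere. Return $\widehat z=\sum_l\Pi_l\widehat z^{(l)}$. The $\Pi_l$ commute with $U$, so this is a $K$-fit method. With $z^*=U^{-1/2}\alpha^*$,

$$G=\|r\|^2+\sum_lY^l\,|\Pi_l(\widehat z^{(l)}-z^*)|^2 .$$

By Eq.(9), the noise contributes $Y^ld_l\sigma^2/(Na_l^2)\le2/K$ to the expectation of the $l$-th term. By Jensen's inequality, the residual contributes at most

$$\frac{Y^l}{\gamma_l}\int_{\text{layer }l}r^2dq=Y^K\int_{\text{layer }l}r^2dq .$$

Hence $\mathbb E\,G\le\delta^2+2+Y^K\delta^2\le4$.

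**Constraints on a $k$-fit method.** Consider a $k$-fit method with finite worst-case error $R$. By Appendix A, $R\ge\delta^2$. Write $\widehat\alpha=\sum_iL_iy_i$, where the random vectors $L_i$ do not depend on the target or the noise. Define

$$H_c=\sum_{x_i\in\text{layer }c}L_i\chi(x_i)^\top,\qquad\Delta=\sum_{x_i\in\text{background}}L_i\chi(x_i)^\top .$$

Each fit reproduces noiseless functions in the model, so

$$\sum_cH_c+\Delta=U^{1/2}. \tag{13}$$

For $f=0$, we have $R\ge\sigma^2\,\mathbb E\sum_i|L_i|^2\ge s^2\,\mathbb E(\sum_i|L_i|)^2$. With $\|\cdot\|_F$ the Frobenius norm, this gives

$$\mathbb E\sum_i|L_i|\le\sqrt R/s,\qquad\mathbb E\|\Delta\|_F\le\sqrt{3bR}/s . \tag{14}$$

Next, for a unit vector $\xi$, let $f=Y^{-c/2}\xi^\top\chi$ on layer $c$ and $f=0$ elsewhere. Then $\|f\|=\delta$, so $f\in\mathcal F_\delta$. The mean of $\widehat\alpha$ over the noise is $Y^{-c/2}H_c\xi$, and $(\mathbb E|\widehat\alpha|^2)^{1/2}\le\sqrt R+\delta$. Therefore

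$$\mathbb E|H_c\xi|\le2Y^{c/2}\sqrt R . \tag{15}$$

For a $b\times b$ matrix $X$, put

$$\Theta_l(X)=\frac{\operatorname{tr}(\Pi_lX)}{Y^{l/2}d_l}.$$

Then $|\Theta_l(X)|\le\|X\|_F$ and $\Theta_l(U^{1/2})=1$. By Eq.(13),

$$K=\sum_l\Theta_l(H_l)+\sum_{c<l}\Theta_l(H_c)+\sum_{c>l}\Theta_l(H_c)+\sum_l\Theta_l(\Delta). \tag{16}$$

We show that the first sum is at most about $k$, and that the others are small unless $R$ is large. Let

$$\eta=\sum_{i\ge1}Y^{-i/2},\qquad\text{so that}\qquad Y^{-1/2}\le\eta\le2Y^{-1/2}.$$

**Lower layers.** Applying Eq.(15) to an orthonormal basis of the range of $\Pi_l$ gives $\mathbb E|\Theta_l(H_c)|\le2Y^{(c-l)/2}\sqrt R$. The expectation of the second sum in Eq.(16) is thus at most $2K\eta\sqrt R$.

**Higher layers.** On layer $c$, we have $|\Pi_l\chi|=a_c\sqrt{d_l/b}$. By Eq.(9),

$$|\Theta_l(H_c)|\le\frac{a_c}{Y^{l/2}\sqrt{bd_l}}\sum_{x_i\in\text{layer }c}|L_i|\le2Ks\,Y^{(l-c)/2}\sum_{x_i\in\text{layer }c}|L_i| .$$

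By Eq.(14), the expectation of the third sum is also at most $2K\eta\sqrt R$.

**Matching layers.** This step uses the least-squares form of the method. For the $\kappa$-th fit, let $W_\kappa=\sum_i\omega_{\kappa,i}\chi(x_i)\chi(x_i)^\top$, and let $D_{\kappa,l}$ be the part of this sum that comes from layer $l$. Then

$$P_\kappa H_l=P_\kappa U^{1/2}W_\kappa^{-1}D_{\kappa,l}.$$

The $D_{\kappa,l}$ are nonnegative diagonal matrices. We can therefore write $D_{\kappa,l}=(\sum_cD_{\kappa,c})T_{\kappa,l}$, where the $T_{\kappa,l}$ are nonnegative and diagonal and $\sum_lT_{\kappa,l}\preceq I$. It follows that $P_\kappa H_l=P_\kappa(\sum_cH_c)T_{\kappa,l}$. By Eq.(13),

$$H_l=\mathcal T_l(U^{1/2}-\Delta),\qquad\text{where}\quad\mathcal T_l(X)=\sum_{\kappa=1}^kP_\kappa XT_{\kappa,l}.$$

The ranges of the $P_\kappa$ are orthogonal, so $\|\mathcal T_l(X)\|_F\le\|X\|_F$. Put

$$u_l=\frac1b\sum_\kappa\operatorname{tr}T_{\kappa,l}.$$

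This is the total share that the fits give to layer $l$, and $\sum_lu_l\le k$. Expanding $U^{1/2}=\sum_cY^{c/2}\Pi_c$, we obtain

$$\Theta_l(H_l)\le\|\Delta\|_F+\sum_cY^{(c-l)/2}J_{l,c},\qquad J_{l,c}=\frac1{d_l}\sum_\kappa\operatorname{tr}(\Pi_lP_\kappa\Pi_cT_{\kappa,l}).$$

We bound $J_{l,c}$ in three cases.

- If $c=l$, then $(\Pi_lP_\kappa\Pi_l)_{jj}\le d_l/b$. Hence $J_{l,l}\le u_l$.
- If $c>l$, then $J_{l,c}\le\|\Pi_l\|_F\|\mathcal T_l(\Pi_c)\|_F/d_l\le\sqrt{d_c/d_l}\le2Y^{l-c}$.
- If $c<l$, then $d_lJ_{l,c}\le\sum_\kappa\|P_\kappa\Pi_l\|_F\|T_{\kappa,l}\Pi_l\|_F$. Here $\sum_\kappa\|P_\kappa\Pi_l\|_F^2=d_l$, and Eq.(9) gives $\sum_\kappa\|T_{\kappa,l}\Pi_l\|_F^2\le d_lu_l$. Hence $J_{l,c}\le\sqrt{u_l}$.

Since $\sum_l\sqrt{u_l}\le\sqrt{Kk}\le K$, these bounds yield

$$\sum_l\Theta_l(H_l)\le k+3K\eta+K\|\Delta\|_F .$$

**Conclusion.** The last sum in Eq.(16) is at most $K\|\Delta\|_F$. By Eq.(14) and $s\ge4b$, we have $2\,\mathbb E\|\Delta\|_F\le\sqrt{R/b}\le\eta\sqrt R$. Taking expectations in Eq.(16) gives

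$$K\le k+K\eta\,(3+5\sqrt R).$$

With $x=(1-k/K)\sqrt Y$, this implies $x\le6+10\sqrt R$. If $x\ge12$, then $R\ge x^2/400\ge x^2R^*/1600$. If $x<12$, the same final inequality follows from $R\ge R^*$. ■

## Appendix E. Proof of Theorem 4

Here $Y=\sqrt b$. Let $u=b^{-1/2}(1,\dots,1)^\top$, so that $\Pi_1=uu^\top$. Let $f=u^\top\chi$ on layer 0 and $f=0$ elsewhere. Then $\|f\|=\delta=1/Y$.

All inputs lie in the cells, so the weighted Gram matrix of $\chi$ is diagonal. Let $t_j\in[0,1]$ be the fraction of its $j$-th diagonal entry that comes from layer 1. The fit is

$$\widehat z_j=(1-t_j)u_j+Z_j ,$$

where the $Z_j$ are independent centered Gaussian variables. If $n_j>0$ inputs lie in the $j$-th cell of layer 1, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}Z_j\ge\frac{\sigma^2t_j^2}{a_1^2n_j}=\frac{Ynt_j^2}{4b^2n_j}.$$

Also, $\|\widehat f\|^2=\widehat z^\top U\widehat z\ge\max\{|\widehat z|^2,\ Y(u^\top\widehat z)^2\}$. Let $\mathcal E$ be the event $\|\widehat f\|^2\le Y/4608$.

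Suppose first that the mean of the $t_j$ is at least $1/2$. Then at least $b/3$ indices have $t_j\ge1/4$, and at most $b/6$ have $n_j>6n/b$. So some $N\ge b/6$ coordinates have variance at least $Y/(384b)$. Hence $|\widehat z|^2$ stochastically dominates $Y/(384b)$ times a chi-square variable with $N$ degrees of freedom. Such a variable is at most $N/2$ with probability at most $e^{-N/16}$. Therefore

$$\Pr(\mathcal E)\le e^{-b/96}\le e^{-\sqrt b/32}.$$

Suppose now that the mean of the $t_j$ is below $1/2$, so that $u^\top(\widehat z-Z)\ge1/2$. On $\mathcal E$, we have $u^\top Z\le-1/4$ and $|Z|\le|\widehat z|+1\le\sqrt Y$. Given the absolute values $|Z_j|$, the signs of the $Z_j$ are independent and uniform. Hoeffding's inequality gives

$$\Pr(\mathcal E)\le e^{-b/(32Y)}=e^{-\sqrt b/32}.$$

Since $Y\ge27$, we have $\|f\|\le\frac12\sqrt{Y/4608}$. Outside $\mathcal E$, it follows that $G\ge Y/18432>\sqrt b/20000$. ■

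## References

T. B. Armstrong and M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12(1):77–108, 2021.

D. Azriel. Optimal minimax random designs for weighted least squares estimators. *Biometrika*, 110(1):273–280, 2023.

S. Bonhomme and M. Weidner. Minimizing sensitivity to model misspecification. *Quantitative Economics*, 13(3):907–954, 2022.

G. E. P. Box and N. R. Draper. A basis for the selection of a response surface design. *Journal of the American Statistical Association*, 54:622–654, 1959.

X. Chen and E. Price. Active regression via linear-sample sparsification. In *Conference on Learning Theory*, 2019.

A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3:181–203, 2017.

M. Dereziński, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth. Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. In *Conference on Learning Theory*, 2019.

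M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM Journal on Numerical Analysis*, 2024. arXiv:2306.07435.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270, 1994.

G. Elfving. Optimum allocation in linear regression theory. *The Annals of Mathematical Statistics*, 23(2):255–262, 1952.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, New York, 1972.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

C. Haberstich, A. Nouy, and G. Perrin. Boosted optimal weighted least-squares. *Mathematics of Computation*, 91:1281–1315, 2022.

P. J. Huber. Robustness and designs. In *A Survey of Statistical Design and Linear Models*, pages 287–303. North-Holland, Amsterdam, 1975.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *The Annals of Statistics*, 46(4):1603–1629, 2018.

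T. Kanamori and H. Shimodaira. Active learning algorithm using the maximum weighted log-likelihood estimator. *Journal of Statistical Planning and Inference*, 116(1):149–162, 2003.

M. J. Karson, A. R. Manson, and R. J. Hader. Minimum bias estimation and experimental design for response surfaces. *Technometrics*, 11(3):461–475, 1969.

D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.

M. B. Marcus and J. Sacks. Robust designs for regression problems. In *Statistical Decision Theory and Related Topics II*. Academic Press, New York, 1977.

R. Nie, D. P. Wiens, and Z. Zhai. Minimax robust active learning for approximately specified regression models. *Canadian Journal of Statistics*, 46(1):104–122, 2018.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

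M. Sugiyama. Active learning in approximately linear regression based on conditional expectation of generalization error. *Journal of Machine Learning Research*, 7:141–166, 2006.

M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *Journal of Machine Learning Research*, 8:985–1005, 2007.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29(1), 2023.

T. W. Waite and D. C. Woods. Minimax efficient random experimental design strategies with application to model-robust design for prediction. *Journal of the American Statistical Association*, 117:1452–1465, 2022.

D. P. Wiens. Minimax designs for approximately linear regression. *Journal of Statistical Planning and Inference*, 31:353–371, 1992.

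D. P. Wiens. Robust weights and designs for biased regression models: Least squares and generalized M-estimation. *Journal of Statistical Planning and Inference*, 83(2):395–412, 2000.

D. P. Wiens. Minimum variance designs with constrained maximum bias. arXiv:2512.21806, 2025.

M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 25(5):1324–1370, 2013.
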